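\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\vb}{\overline{v}}
\newcommand*{\Pb}{\overline{P}}

\title{The direction of selection and the Diamond paradox when price signals quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms privately draw costs from a continuous distribution below the monopoly price, and quality is an arbitrary continuous function of cost. Consumers value quality equally, generate log-concave demand and search sequentially. Symmetric D1 equilibria always exist. They are governed by the average quality of the firms whose cost is below a given level. Prices are at least the monopoly price of the lowest-cost firm, for every search cost and number of firms, if and only if this average never falls, that is, selection is adverse. Otherwise, the cost at which it first falls is a price floor, which some equilibria with a continuum of firms approach as the search cost vanishes. A condition on the same average makes all equilibria competitive in the limit of cheap search and many firms. It can hold when the correlation of cost and quality is close to $+1$. If the first price quote is also costly, then a market with a continuum of firms can open exactly when selection is sufficiently advantageous somewhere, and its lowest equilibrium price has a closed form.

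Keywords: Diamond paradox, price signalling, adverse selection, advantageous selection, consumer search.

JEL classification: D82, D83, C72, D43.
\end{abstract}

A firm whose customers must pay to see another price can charge slightly more than its rivals and keep them. \cite{diamond1971} showed that this drives prices to the monopoly level, however small the search cost. \cite{heinsalu2018} found a way out that relies on the private information of sellers. Firms are of two types, and the better type has the lower cost. It reveals itself by a low price, which sends the customers of the worse type searching, and prices fall to about the cost of the worse type. He also argues that monopoly pricing returns when the better type has the higher cost.

With two types, quality is necessarily monotone in cost, so the sign of the correlation appears to settle the matter. But the relation need not be monotone. The cheapest producers may be the best managed, while the others buy quality with costlier inputs. This paper asks which relations between cost and quality preserve the paradox, and how low prices can go under the others.

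In the model, each firm privately draws a cost $c\in[c_0,c_1]$ from a continuous distribution, and its expected quality $Q(c)$ is any continuous function. All costs are below the monopoly price $P^m$ of type $c_0$. Consumers differ in their valuation of the product but not of quality, and market demand is log-concave. They see one price for free and pay $s>0$ for each further price. Equilibrium means symmetric perfect Bayesian equilibrium satisfying the D1 criterion. One exists for every $Q$, $s$ and number of firms (Theorem~\ref{thm:exist}).

The answers are read off the curve of \cite{akerlof1970},
\[
M(b):=\E[Q(c)\mid c\leq b],
\]
the average quality of the firms willing to sell at price $b$. Selection is adverse where $M$ weakly rises and advantageous where it falls.

The main result (Theorem~\ref{thm:floor}) is that the Diamond paradox holds if and only if selection is adverse everywhere. In that case, nobody pays less than $P^m$ in any equilibrium, whatever the search cost and the number of firms. Otherwise, nobody pays less than the cost $P_*$ at which $M$ first falls. This floor is exact: with a continuum of firms and a small search cost, some equilibrium has all trade at prices close to $P_*$. With a large finite number of firms, the same holds for almost all trade, provided lower-cost firms generate weakly larger gains from trade.

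The reason is that consumers attribute a price increase to the highest-cost firm among those charging the original price. If this marginal firm is at least as good as the average one, then the increase is not bad news, and Diamond's upward pressure on prices continues. It can stop once the marginal firm is worse than average by enough to justify another search.

The floor is the competitive price $c_0$ if $M$ falls from the start. Suppose in addition that $M$ has a positive slope wherever it is back at or above its initial level. Then \emph{every} equilibrium becomes competitive as search gets cheap and firms numerous (Theorem~\ref{thm:comp}). These conditions are also necessary, except for the borderline case of a zero slope. They hold for every U-shaped $Q$, however short its falling part. So competitive pricing is compatible with a cost--quality correlation close to $+1$. Conversely, a correlation close to $-1$ is compatible with a floor close to the highest cost.

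The paradox takes its strongest form when the first quote is also costly, because consumers then foresee the hold-up and stay home \citep{stiglitz1979}. With hidden quality and a continuum of firms, trade is possible if and only if selection is advantageous enough somewhere to cover the search cost. Theorem~\ref{thm:entry} gives the exact threshold, and the lowest equilibrium price for each $s$.

\subsubsection*{Literature}

The closest work is \cite{heinsalu2018}, which is the source of the idea that signalling by a low price undoes the paradox. It treats two types on a price grid under the Intuitive Criterion, notes that its refined equilibrium does not exist without the grid, and informally discusses more types with monotone quality. \cite{heinsalu2019} studies both orderings of two types without search costs. The present paper drops monotonicity and the grid. It uses a stronger refinement and a common value of quality, so it does not formally nest those results.

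\cite{reinganum1979} showed that cost differences alone leave the lowest price at a monopoly level. The standard escapes from the paradox give some consumers several quotes or free search \citep{burdett+judd1983,stahl1989}, or add match values \citep{wolinsky1986}. None of these is present here. In \cite{wolinsky1983}, prices signal quality to searching consumers who also get direct information about it. \cite{delacroix+shi2013} and \cite{albrecht+2024} study price signalling when search is directed by visible prices. \cite{janssen+roy2010} apply D1 to a frictionless oligopoly in which quality is costly.

D1 is due to \cite{banks+sobel1987} and \cite{cho+kreps1987}. Its power to break pools in monotone games is known from \cite{cho+sobel1990}, and \cite{bernheim1994} showed that pools survive it when the most esteemed type is interior. Comparing marginal and average types to sign selection is standard in insurance \citep{einav+finkelstein2011}. The existence proof borrows the cutoff and limit method of \cite{athey2001} and the endogenous tie-breaking of \cite{simon+zame1990}.

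Section~\ref{sec:model} describes the market and Section~\ref{sec:eq} its equilibria. Section~\ref{sec:robust} discusses the assumptions and makes the first quote costly.

\section{Price signalling with costly search}
\label{sec:model}

There are $n\in\{2,3,\ldots,\infty\}$ firms, where $n=\infty$ stands for a continuum, and a unit mass of consumers per firm. The type of a firm is its marginal cost $c\in[c_0,c_1]$, with $0\leq c_0<c_1$. Types are independent draws from a cdf $H$ with a continuous, strictly positive pdf $h$. The expected quality of type $c$ is $Q(c)$, where $Q$ is continuous. A firm knows only its own cost, so any joint distribution of cost and quality with such a regression function is allowed.

A consumer with valuation $v$ wants one unit. She gets $v+Q(c)-P$ from buying at price $P$ from type $c$, and zero from leaving, less her search costs. Everyone is risk-neutral. Market demand $A(x):=\Pr(v>x)$ is continuous and log-concave, strictly decreasing on $[c_0-\max Q,\,\vb]$, and zero from $\vb$ on. Every type has gains from trade with some consumers: $c-Q(c)<\vb$ for all $c$. Nobody buys at $\Pb:=\vb+\max Q>c_1$, whatever her belief.

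Let $P^m$ maximise $(P-c_0)A(P-Q(c_0))$. As in \cite{heinsalu2018}, this monopoly price is assumed to exceed all costs: $P^m>c_1$. For any $q\geq Q(c_0)$ and $K\geq0$,
\begin{equation}
\label{mono}
(P-c_0)[A(P-q)+K]\quad\text{strictly increases in $P$ on }[c_0,P^m].
\end{equation}
This follows from log-concavity, which makes monopoly profit strictly increasing below $P^m$ and $A(P-q)/A(P-Q(c_0))$ nondecreasing.

The order of moves is the following.
\begin{enumerate}
\setlength\itemsep{0pt}
\item Firms privately learn their costs and consumers their valuations.
\item Each firm sets a real price, at least equal to its cost.
\item Each consumer sees the price of a random firm for free.
\item She may pay $s>0$ to see the price of a random new firm, and repeat this while firms remain. When she stops, she buys from any firm she has seen or leaves.
\end{enumerate}

Firms use a common measurable pricing rule $p(c)$. Consumers expect quality $\mu(P)$ at price $P$. A price does not affect their beliefs about other firms. Call
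$x(P):=\min\{P-\mu(P),\,\vb\}$
the \emph{offer} at $P$, so that lower offers are better. The truncation at $\vb$ is harmless, because such offers are never accepted. Let $X:=x(p(c))$ be the offer of a random firm, and define the reservation offer $r$ by
\begin{equation}
\label{res}
\E(r-X)^+=s.
\end{equation}
Optimal search is described by the following \emph{search rule} \citep{weitzman1979}. After seeing offers $x_1,\ldots,x_k$, a consumer computes $\min\{v,x_1,\ldots,x_k\}$. She continues if this exceeds $r$ and a firm remains, and stops if it is below $r$. On stopping she takes an option that attains the minimum, where $v$ stands for leaving. Ties may be broken in any way that depends on $v$ and the prices seen.

Let $D(P)$ be the expected sales of a firm that charges $P$, and let $\pi(c):=\sup_P(P-c)D(P)$. Type $c<P$ gains from moving to $P$ if it then sells more than $\pi(c)/(P-c)$. The D1 criterion attributes the move to the types for which this threshold is lowest. For $P>c_0$, define
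\[
R(P):=\inf_{c<P}\frac{\pi(c)}{P-c},\qquad T(P):=\{c\leq P:\ \pi(c)=(P-c)R(P)\},
\]
where $c$ ranges over $[c_0,c_1]$. The set $T(P)$ consists of those types, together with the limiting type $c=P$ if it earns zero.

\begin{defi}
\label{def:eq}
An equilibrium consists of $p$, $\mu$ and a consumer strategy such that
\begin{enumerate}[(a)]
\setlength\itemsep{0pt}
\item consumers follow the search rule,
\item $(p(c)-c)D(p(c))=\pi(c)$ for almost every $c$,
\item $\mu(p(c))=\E[Q(c)\mid p(c)]$ almost surely,
\item $\mu(P)\in Q(T(P))$ for every $P>c_0$.
\end{enumerate}
\end{defi}

Part (d) is D1. Because $T(P)$ is an interval (Lemma~\ref{lem:T}), $Q(T(P))$ is the set of expected qualities under beliefs supported on $T(P)$. On path, (d) follows almost surely from (b) and (c). D1 is silent at a price that no consumer response could make profitable, but the belief there is irrelevant. Statements about trade below ignore events of probability zero.

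\section{Equilibrium}
\label{sec:eq}

Three lemmas describe demand, beliefs and pricing. Let $K$ be the mass of consumers who reach a given firm after visiting another. It does not depend on the firm's own price, and it is finite because (\ref{res}) implies $\Pr(X<r)>0$. If $n=\infty$ and $\theta<1$, read $n\theta^{n-1}$ as zero.

\begin{lemma}
\label{lem:D}
Suppose that consumers follow the search rule. Let $x=x(P)$ and $x'=x(P')$.
\begin{enumerate}[(i)]
\setlength\itemsep{0pt}
\item $D(P)\leq A(x)+K$, with equality if $x<r$.
\item If $x>r$, then $D(P)\leq nA(x)\Pr(X\geq x)^{n-1}$. If $x\geq r$, then $D(P)\geq nA(x)\Pr(X>x)^{n-1}$, with equality if all ties are broken against $P$.
\item If $x<x'$, then $D(P)-D(P')\geq\min\{1,D(P')\}\,[A(x)-A(x')]$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:construct} constructs the equilibria claimed in this section. All other proofs are in Appendix~\ref{app:proofs}.

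The second lemma says that higher prices are attributed to higher costs, and that the attribution does not skip any types.

\begin{lemma}
\label{lem:T}
Let $\pi$ be nonnegative, continuous and convex. Then $T$ has a closed graph on $(c_0,\infty)$ and its values are nonempty compact intervals. If $P<P'$ and $R(P)>0$, then $\max T(P)\leq\min T(P')$.
\end{lemma}

Call type $c$ \emph{active} if $\pi(c)>0$. Let $m(a,b):=\E[Q(c)\mid a\leq c\leq b]$, with $m(a,a):=Q(a)$. This function is continuous, and $M(b)=m(c_0,b)$.

\begin{lemma}
\label{lem:struct}
In any equilibrium $\pi(c_0)>0$, so trade occurs. Outside a null set of types, the following hold.
\begin{enumerate}[(i)]
\setlength\itemsep{0pt}
\item The price is nondecreasing on the active types. If $c$ is active, $P=p(c)$ and $T(P)=[a,b]$, then $c\in[a,b]$, $D(P)=R(P)>0$ and $\mu(P)=m(a,b)$.
\item The offer is nondecreasing on the active types. Inactive types sell nothing, and their offers are no lower than those of active types.
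\item The interval $[a,b]$ in (i) satisfies
\begin{equation}
\label{pool}
m(a,b)\geq\max\{Q(a),Q(b)\}.
\end{equation}
\end{enumerate}
\end{lemma}

If $a<b$, call $[a,b]$ a \emph{pool}. By (\ref{pool}), a pool must be at least as good on average as each of its ends. Otherwise an end type would reveal itself by a tiny change in price.

Since $Q$ is arbitrary, pools may alternate with regions of upward and downward signalling, and demand may jump at the reservation offer and at ties. Existence is therefore not obvious.

\begin{thm}
\label{thm:exist}
An equilibrium exists for every $n\in\{2,3,\ldots,\infty\}$ and every $s>0$.
\end{thm}

The strength of advantageous selection at $b$ is measured by
\[
\Delta(b):=\int_{c_0}^{b}[Q(c)-Q(b)]\,dH(c)=H(b)[M(b)-Q(b)].
\]
For $b>c_0$ we have $M'(b)=-h(b)\Delta(b)/H(b)^2$. Say that \emph{selection is adverse} if $\Delta\leq0$ everywhere, equivalently if $M$ is nondecreasing. Define
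\[
P_*:=\begin{cases}P^m&\text{if selection is adverse,}\\ \inf\{b:\Delta(b)>0\}&\text{otherwise.}\end{cases}
\]
In the second case, $P_*\leq c_1<P^m$, and $P_*$ does not depend on market demand.

\begin{thm}
\label{thm:floor}
Let $b\in(c_0,c_1]$ and $s>0$.
\begin{enumerate}[(i)]
\setlength\itemsep{0pt}
\item For every $n$, in every equilibrium, all trade is at prices of at least $P_*$.
\item If $n=\infty$ and $s\leq\Delta(b)$, then in some equilibrium all trade is at prices of at most $b$.
\item If $c-Q(c)$ is nondecreasing and $s<\Delta(b)$, then there is $\kappa>0$ such that for every large finite $n$, in some equilibrium at most a fraction $(1-\kappa)^n$ of consumers pay more than $b$.
\end{enumerate}
Hence all trade is at prices of at least $P^m$, for all $n$, all $s$ and all equilibria, if and only if selection is adverse. If it is not, then for $n=\infty$, every $\epsilon>0$ and all small $s$, some equilibrium has all trade at prices in $[P_*,P_*+\epsilon]$.
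\end{thm}

For part (i), note that the cheapest firms make the best offer, so they can raise their price a little without causing search. Below $P_*$, doing so does not damage their perceived quality either. For part (ii), suppose that the types up to $b$ charge at most $b$. A consumer who sees a higher price attributes it to type $b$. Another search finds one of the cheaper firms with probability $H(b)$, and these are better by $M(b)-Q(b)$ on average. She therefore walks away if $s\leq\Delta(b)$. The harder step is to show that the types below $b$ can always be arranged in equilibrium under this ceiling.

The next result concerns all equilibria. It uses the condition
\begin{equation}
\label{nohump}
\text{there is no $b\in(c_0,c_1]$ with }M(b)\geq M(c_0)\text{ and }M'(b)\leq0.
\end{equation}
Equivalently, no interval $[c_0,b]$ with $b>c_0$ satisfies (\ref{pool}).

\begin{thm}
\label{thm:comp}
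\begin{enumerate}[(i)]
\item Suppose that $P_*=c_0$ and (\ref{nohump}) holds. For every $e\in(c_0,c_1]$ there are $\overline{s}>0$ and $\theta\in(0,1)$, depending only on $e$, $H$ and $Q$, with the following property. For all $s<\overline{s}$, all $n$ and every equilibrium, no consumer buys from a type above $e$ before seeing all $n$ prices, and payments in excess of $e$ satisfy
\[
\E\big[(p(c)-e)^+D(p(c))\big]\leq\Pb\,n\theta^{n-1}.
\]
In particular, if $n=\infty$, then all trade is at prices of at most $e$.
\item Suppose that $M(b)\geq M(c_0)$ and $M'(b)<0$ for some $b>c_0$. If $n=\infty$ and $s\leq\Delta(b)$, then in some equilibrium all trade is at price $b$.
\end{enumerate}
\end{thm}

Thus $P_*=c_0$ and (\ref{nohump}) are sufficient for all equilibria with $n=\infty$ to become competitive as $s\to0$. The first condition is necessary by Theorems~\ref{thm:exist} and \ref{thm:floor}(i). The second is necessary once $M'(b)\leq0$ is replaced by $M'(b)<0$.

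The idea of part (i) is that pools starting near $c_0$ must be short. The lowest-cost firms are then recognised as better than some slightly costlier firms, and they are also cheaper. When search is cheap, those costlier firms lose almost all their customers. They could imitate any price in the market, so no price much above their cost can attract many buyers, however good the firms that charge it.

For examples, let $c$ be uniform on $[0,1]$ and $v$ uniform on $[-2,4]$. If $Q(c)=c$, then selection is adverse and nobody ever pays less than $P^m=2$. If $Q(c)=|c-\delta|$ for an arbitrarily small $\delta>0$, then Theorem~\ref{thm:comp}(i) applies, and the prices paid tend to zero in all equilibria as $s\to0$ and $n\to\infty$. Yet the correlation of cost and quality tends to $+1$ as $\delta\to0$. More generally, the theorem applies whenever $Q$ is first strictly decreasing and then nondecreasing, for any $H$, because then $M(b)<\max\{Q(c_0),Q(b)\}$.

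If $Q(c)=-|c-\delta|$ with $\delta\in(0,1)$, then $\Delta(b)=b^2/2-\delta^2$ for $b\geq\delta$. The floor is $\sqrt2\,\delta$ when $\delta<1/\sqrt2$. For larger $\delta$ it jumps to $P^m$, although quality still falls with cost above $\delta$. Finally, let $Q$ be constant up to $1-\delta$ and fall linearly afterwards. The floor is $1-\delta$ for every $H$, while the correlation tends to $-1$ as $H$ approaches the uniform distribution on $[1-\delta,1]$.

The formula also explains the outcome in \cite{heinsalu2018}. With his two types, $M$ first falls at the cost of the bad type, which is the price that his good type charges. The value of $\Delta$ there is the probability of the good type times the quality gap, which is essentially his upper bound on the search cost.

\section{Robustness}
\label{sec:robust}

Log-concavity and $P^m>c_1$ enter the proofs only through (\ref{mono}), in Theorems~\ref{thm:floor}(i) and \ref{thm:comp}(ii). If $P^m\leq c_1$, then the former holds with the floor $\min\{P_*,P^m\}$ and the latter for $b\leq P^m$.

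Other assumptions do more work. The common value of quality lets all consumers rank firms by one number, and I have no formula for the floor without it. Asymmetric equilibria and weaker refinements are not covered. For a fixed finite $n$, the floor is a bound that is not claimed to be attained.

\subsection{A costly first quote}

Suppose now that the first price also costs $s$. A consumer enters if $v>r$ and stays out if $v<r$. Definition~\ref{def:eq} is otherwise unchanged. There is always an equilibrium in which all firms charge $\Pb$ and nobody enters. The question is whether trade is possible.

\begin{thm}
\label{thm:entry}
Let the first quote cost $s>0$. If $s>\max\Delta$, then no equilibrium has trade, for any $n$. If $s\leq\max\Delta$, define
\[
P_*(s):=\min\{b:\Delta(b)\geq s\}.
\]
For any $n$, in every equilibrium, all trade is at prices of at least $P_*(s)$. For $n=\infty$, some equilibrium has positive trade, all of it at price $P_*(s)$.
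\end{thm}

Under adverse selection, the market is thus closed at every positive search cost. Advantageous selection protects consumers from hold-up, because a firm that raises its price on arrival is taken for a worse firm.

\subsection{Comparison to observable quality}

If consumers see $Q(c)$ with the price, then the usual argument applies for any $Q$. By (\ref{res}), a positive mass of firms make offers below $r$. When the first quote is free, such a firm locally faces demand $A(P-Q(c))+K$, so it charges at least its own monopoly price. All remaining offers are worse for consumers. When the first quote is costly, such a firm could raise its price without losing any visitor, so there is no trade. Revealing quality therefore closes a market that Theorem~\ref{thm:entry} allows to open.

\section{Conclusion}

In the symmetric D1 equilibria of this model, the Diamond paradox holds under exactly the condition that defines a market for lemons: average quality never falls as costlier sellers join. When the condition fails, the cost at which it first fails replaces the monopoly price as the floor, and a large market with cheap search can come arbitrarily close to it.

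An industry-wide correlation between cost and quality is therefore a poor guide to whether cheaper search can make prices competitive. The floor depends on how quality changes among the lowest-cost firms. In the model, a policy that improves only these firms can remove the floor, whereas improving the firms above a floor that is below $c_1$ cannot lower it.

\appendix
\section{Construction of equilibria}
\label{app:construct}

Equilibria are obtained as limits of perturbed markets on finite price grids. Offers are at least $\underline{x}:=c_0-\max Q$, and (\ref{res}) gives $r\leq\vb+s$. Also $s\leq s/2+(r-\underline{x})\Pr(X\leq r-s/2)$. So for any distribution of offers,
\begin{equation}
\label{kappa}
\Pr(X\leq r-s/2)\geq\kappa:=\frac{s}{2(\vb+s-\underline{x})}.
\end{equation}

Fix a ceiling $\beta\in(c_0,\Pb]$ and let $\overline{c}:=\min\{\beta,c_1\}$. For a large integer $j>2/s$, the \emph{$j$-market} is defined as follows. Types above $\overline{c}$ charge $\Pb$, carry their Bayesian belief and sell nothing. The others choose from a grid $c_0<P_1<\dots<P_N=\beta$ whose gaps, including $P_1-c_0$, lie in $(1/j,3/j)$. A vector of cutoffs $c_0=t_0\leq\dots\leq t_N=\overline{c}$ assigns $P_k$ to the types in $[t_{k-1},t_k]$. The belief at $P_k$ is $m(t_{k-1},t_k)$, even if the interval is a point. This determines the offers, and $r$ by (\ref{res}).

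Consumers apply the search rule to \emph{perceived} offers, which are true offers plus independent noise uniform on $[0,1/j]$. Let $g(y)$ be the demand of a firm whose perceived offer is $y$. Demand at $P_k$ is the expectation of $g$ over the noise, plus a bonus $1/j$.

Lemma~\ref{lem:D} applies to $g$, with perceived offers in place of $X$. In particular, $g$ is nonincreasing. By (\ref{kappa}), a consumer of any valuation sees more than $k$ prices with probability at most $(1-\kappa)^k$. Hence
\begin{equation}
\label{gbound}
g(y)\leq A(y)/\kappa.
\end{equation}

A \emph{solution} of the $j$-market is a vector of cutoffs that assigns almost every type in $[c_0,\overline{c}]$ an optimal grid price. Given a solution, let $p^j(c)$ be the lowest optimal price of type $c$, and $q^j(c)$ and $d^j(c)$ the belief and demand at that price. For $c>\overline{c}$, these take the values prescribed above. Write $r^j$ and $K^j$ for the values of $r$ and $K$.

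\begin{lemma}
\label{lem:fixed}
The $j$-market has a solution. In any solution, $p^j$ and $p^j-q^j$ are nondecreasing and $d^j$ is nonincreasing on $[c_0,\overline{c}]$.
\end{lemma}
\begin{proof}
Fix any cutoffs. The demands $D_k$ at the grid prices are positive, so each type below $\beta$ earns a positive profit. The lines $c\mapsto(P_k-c)D_k$ are distinct, so all but finitely many types have a unique optimal price. Adding the incentive constraints of types $c<c'$ shows that $c$ chooses a weakly larger demand. It also chooses a weakly lower price, since otherwise $c'$ would imitate it. If its price is strictly lower, then its demand is strictly larger, so its offer is strictly lower. This gives the monotonicity claims, and shows that best responses are described by a new vector of cutoffs.

The offers and $r$ are continuous in the cutoffs. So are the $D_k$, because the noise rules out ties and the length of search has a uniform geometric tail. Best responses are almost everywhere unique, so the mass of types choosing each price is continuous in the $D_k$. The new cutoffs are thus continuous in the old ones, and Brouwer's theorem gives a fixed point.
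\end{proof}

Take a solution for each large $j$. By Helly's theorem, along a subsequence $p^j,q^j,d^j$ converge pointwise to some $p,q,d$, and $r^j\to r$. Put $\pi(c):=(p(c)-c)d(c)$, and define $R$, $T$ and active types from this $\pi$.

\begin{lemma}
\label{lem:limit}
There is a profile of strategies and beliefs with reservation offer $r$ in which almost every active type $c$ charges $p(c)$ and has belief $q(c)$, inactive types charge $\Pb$, and $\mu(P)=\min Q(T(P))$ at unused prices $P>c_0$. If $D(P)=0$ for all $P>\beta$, then this profile is an equilibrium.
\end{lemma}
\begin{proof}
\emph{Step 1: profits.} The incentive constraints pass to the limit:
\begin{equation}
\label{IC}
\pi(c)\geq(p(c')-c)d(c')\quad\text{for all }c,c'.
\end{equation}
So $\pi$ is nonnegative, convex and Lipschitz, with $\pi'=-d$ almost everywhere. Almost all inactive types have $d=0$. By (\ref{IC}), the price of an active type is at most the cost of any inactive type. Since $p(c)\geq c$, at most one inactive type shares a price with an active type. The limit offers $\min\{p-q,\vb\}$ and $r$ satisfy (\ref{res}) by dominated convergence. By (\ref{gbound}), active types have limit offers below $\vb$.

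\emph{Step 2: Bayes' rule.} Let $c,c'$ be active with $p(c)=p(c')$. Then (\ref{IC}) gives $d(c)=d(c')>0$. Suppose that their limit offers are $x<x'$. Apply Lemma~\ref{lem:D}(iii) in the $j$-market to the highest perceived offer of $c$ and the lowest of $c'$, and let $j\to\infty$. This yields
$d(c)-d(c')\geq\min\{1,d(c')\}[A(x)-A(x')]>0$, a contradiction. So on the active types, $d$ and $q$ are functions of the price.

For every continuous $\phi$ we have $\E[\phi(p^j)(q^j-Q)]=0$, hence $\E[\phi(p)(q-Q)]=0$. Thus $\E[q-Q\mid p]=0$, and $q=\E[Q\mid p]$ for almost every active type.

\emph{Step 3: consumers.} Let $\gamma_1,\gamma_2,\ldots$ be the types of the firms in the order of a consumer's search. For $0\leq i\leq k$, let $z^j_{ki}(v,\gamma_1,\ldots,\gamma_k)$ be the probability in the $j$-market that she stops after $k$ quotes and buys from the $i$th firm, where $i=0$ means leaving. Along a further subsequence, each $z^j_{ki}$ converges weak* in $L^\infty$ to some $z_{ki}\geq0$ with the same arguments.

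The geometric tail bound lets us pass to the limit in sums over $k$. So $\sum_{k,i}z_{ki}=1$ almost everywhere, and $K^j\to K:=\sum_{k,i}(k-1)\E z_{ki}$. For every Borel set $S$ of types,
\begin{equation}
\label{sales}
\int_Sd\,dH=\sum_k\sum_{i=1}^k\E\big[z_{ki}\mathbf{1}\{\gamma_i\in S\}\big],
\end{equation}
because the same identity holds in the $j$-market up to the bonus.

Write $x_0=v$. The search rule permits the outcome $(k,i)$ exactly when
\begin{equation}
\label{permit}
x_i=\min_{0\leq l\leq k}x_l,\qquad x_i\leq r\ \text{ or }\ k=n,\qquad \min_{0\leq l<k}x_l\geq r\ \text{ or }\ k=1.
\end{equation}
These conditions are closed. At any argument where the limit offers violate them, $z^j_{ki}=0$ for all large $j$. Therefore $z_{ki}=0$ almost everywhere on that set.

Almost all inactive types have limit offers of at least $\min\{r,\vb\}$, since otherwise they would sell to first-time visitors. If $n$ is finite, these offers equal $\vb$. Otherwise, with positive probability all $n$ firms would be inactive with offers below $v$, and by (\ref{permit}) one of them would sell, contradicting (\ref{sales}).

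Now move all inactive types to the price $\Pb$, with the Bayesian belief. For finite $n$ this changes almost no offers. For $n=\infty$ it only raises offers that are at least $r$ and are never chosen. In both cases (\ref{res}) and (\ref{permit}) are preserved.

Replace each $z_{ki}$ by its conditional expectation given $v$ and the first $k$ prices. Types are independent, so the $z_{ki}$ still sum to one. Offers and $d$ are functions of the price, so (\ref{sales}) and (\ref{permit}) still hold. Define the consumer's strategy by letting her stop at quote $k$ and take option $i$ with probability $z_{ki}/(1-\sum_{l<k}\sum_{i'}z_{li'})$. At unreached or exceptional histories, let her take any optimal action. This strategy follows the search rule, and gives almost every type $c$ the demand $d(c)$.

\emph{Step 4: other prices.} Let $\mathcal{P}$ be a Borel set of used prices, of probability one, at which the belief and demand are as just described. By (\ref{IC}), $D(P)\leq R(P)$ on $\mathcal{P}$. The types charging $P\in\mathcal{P}$ therefore lie in $T(P)$, so (d) holds there, after removing a null set from $\mathcal{P}$ if necessary. At every other $P>c_0$, set $\mu(P)=\min Q(T(P))$ and break all ties against $P$. This does not affect demand on $\mathcal{P}$. The price $c_0$ yields no profit, so its belief is irrelevant.

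We show that $D(P)\leq R(P)$ also for $P\in(c_0,\beta]\setminus\mathcal{P}$. Take grid prices $P^j\to P$ whose cutoff intervals converge, along a subsequence, to some $[a,b]$. Let $u\in[a,b]$. Then $u\leq P$, and the limit prices of Step 1 satisfy $p(c)\leq P$ for $c<u$ and $p(c)\geq P$ for $c>u$. For almost every $c<P$,
\[
\frac{d}{dc}\,\frac{\pi(c)}{P-c}=\frac{(p(c)-P)\,d(c)}{(P-c)^2}.
\]
So if $u<P$, then $u$ minimises this ratio. If $u=P$, then $\pi(c)\leq(P-c)d(c)$ for $c<P$, so $\pi(u)=0$. In both cases $u\in T(P)$. Thus $m(a,b)\geq\mu(P)$, and the offers at $P^j$ converge to a limit no greater than $x:=x(P)$.

Let $L$ be the lower limit of the demands at $P^j$. The incentive constraints of the $j$-markets give $L\leq R(P)$, so it suffices to show $D(P)\leq L$. If $x<r$, then $L\geq A(x)+K=D(P)$ by Lemma~\ref{lem:D}(i). If $x\geq r$ and $n=\infty$, then $D(P)=0$. If $x\geq r$ and $n$ is finite, consider a consumer with $v>x$ for whom all rival limit offers exceed $x$. She buys at $P^j$ for all large $j$. Fatou's lemma and Lemma~\ref{lem:D}(ii) give $L\geq nA(x)\Pr(X>x)^{n-1}=D(P)$.

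If also $D=0$ above $\beta$, then no price gives any type more than $\pi$, and almost every type obtains $\pi$. By continuity, $\pi(c)=\sup_P(P-c)D(P)$ for all $c$. All parts of Definition~\ref{def:eq} hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Apply Lemmas~\ref{lem:fixed} and \ref{lem:limit} with $\beta=\Pb$. Nobody buys above $\Pb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}(ii)]
Take $\beta=b$. In each $j$-market, the types up to $b$ charge at most $b$ and their average belief is $M(b)$. So (\ref{res}) gives $s\geq H(b)[r^j-b+M(b)]$. In the limit,
\begin{equation}
\label{rbound}
r\leq b-M(b)+s/H(b)\leq b-Q(b)<\vb.
\end{equation}
Since $\pi(b)=0$, we have $b\in T(P)$ for every $P>b$. So $\mu(P)\leq Q(b)$ at unused prices above $b$, and the only used price above $b$ is $\Pb$. All these prices have offers above $r$, hence zero demand when $n=\infty$. Lemma~\ref{lem:limit} completes the proof.
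\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}(iii)]
We impose a ceiling on the low types only, and show that it does not bind when $n$ is large.

\emph{Step 1: the ceiling.} Choose $\lambda>Q(b)$ with $H(b)[M(b)-\lambda]>s$. Let $w$ maximise $\Psi(u):=\int_{c_0}^u(Q-\lambda)\,dH$ on $[c_0,b]$. Since $\Psi(b)>0=\Psi(c_0)$ and $\Psi'(b)<0$, the point $w$ is interior. Thus $Q(w)=\lambda$, $\Delta(w)=\Psi(w)>s$, and
\begin{equation}
\label{barrier}
m(a,w)\geq\lambda\geq m(w,u)\quad\text{for }c_0\leq a\leq w\leq u\leq b.
\end{equation}
Let $\zeta:=\min_{u\in[b,c_1]}(u-\E[c\mid w\leq c\leq u])>0$. Choose $\rho\in(w,b)$ so close to $w$ that $\rho<w+\zeta$, $\rho-\lambda<\vb$ and
\[
\overline{r}:=\max_{u\in[w,\rho]}\{\rho-M(u)+s/H(u)\}<w-\lambda.
\]
The last inequality is possible because $s<\Delta(w)$.

Take $\beta=\Pb$, and let $\rho^j$ be the highest grid price not above $\rho$, so $\rho^j>w$ for large $j$. Restrict the types up to $w$ to prices of at most $\rho^j$. Best responses remain monotone and almost everywhere unique, so the proof of Lemma~\ref{lem:fixed} gives a restricted solution. In it, the types charging at most $\rho^j$ form an interval $[c_0,u]$ with $u\in[w,\rho]$. As in (\ref{rbound}), $r^j\leq\overline{r}$.

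\emph{Step 2: the ceiling does not bind.} Suppose that all unrestricted optimal prices of type $w$ exceed $\rho^j$. Then all types above $w$ charge more than $\rho^j$. The cutoff interval of $\rho^j$ ends at $w$, as does that of the highest price used by the restricted types. By (\ref{barrier}) and the monotonicity of offers among restricted types, the offer at $\rho^j$ and the offers of almost all types below $w$ are at most $\rho^j-\lambda$.

Let $P>\rho^j+1/j$ be the lowest price used by a positive mass of types above $w$. Its interval is $[w,u']$ for some $u'\leq P$. If $u'\leq b$, then $P-m(w,u')\geq P-\lambda$ by (\ref{barrier}). If $u'>b$, then we use $Q(c)\leq\lambda+c-w$ for $c\geq w$, which holds because $c-Q(c)$ is nondecreasing. It gives $P-m(w,u')\geq w+\zeta-\lambda$. Offers are monotone among the types above $w$. So for large $j$, all their offers exceed $y^j:=\rho^j-\lambda+1/j>r^j$.

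Write $\tau:=1-H(w)>0$. Apart from the bonus, types above $w$ sell only if all $n$ firms are above $w$. Hence $\int_w^{c_1}d^j\,dH\leq\tau^n+1/j$. By the envelope theorem and the monotonicity of $d^j$, the unrestricted optimal profit of type $w$ is at most
\[
\Pb\,d^j(c_1)+\int_w^{c_1}d^j(c)\,dc\leq\Big(\frac{\Pb}{\tau}+\frac{1}{\min h}\Big)\Big(\tau^n+\frac1j\Big).
\]
But by Lemma~\ref{lem:D}(ii), the price $\rho^j$ earns type $w$ at least $(\rho^j-w)\,nA(y^j)\tau^{n-1}$. Fix any $n$ with $n(\rho-w)A(\rho-\lambda)>\Pb+\tau/\min h$. For all large $j$, the two bounds contradict each other.

So type $w$ has an unrestricted optimal price of at most $\rho^j$. By monotonicity, so do all lower types. The restricted solution is thus a solution of the $j$-market, and Lemma~\ref{lem:limit} yields an equilibrium.

\emph{Step 3: prices paid.} The cutoff interval of a grid price $P>\rho^j$ lies in $[w,P]$. Since $c-Q(c)$ is nondecreasing, the offer at $P$ is at least $w-\lambda>\overline{r}$. In the limit, firms charging more than $\rho$ therefore make offers above $r$. A consumer buys from one only if all $n$ offers exceed $r$. By (\ref{kappa}), this has probability at most $(1-\kappa)^n$.
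\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(ii)]
Let the types up to $b$ charge $b$ and the others $\Pb$. Use Bayes' rule at the prices charged. At other prices, set $\mu(P)=Q(c_0)$ if $P<b$ and $\mu(P)=Q(b)$ if $P>b$. Then $r=b-M(b)+s/H(b)\leq b-Q(b)<\vb$. Prices above $b$ have offers above $r$ and sell nothing. Demand at $b$ is $A(b-M(b))+K$.

By Lemma~\ref{lem:D}(i), (\ref{mono}) and $M(b)\geq Q(c_0)$, a price $P\in(c_0,b)$ satisfies
\[
(P-c_0)D(P)\leq(b-c_0)[A(b-Q(c_0))+K]\leq(b-c_0)D(b).
\]
The ratio $(b-c)/(P-c)$ strictly increases in $c<P$. So no type gains from $P$, and $\pi(c)=(b-c)^+D(b)$. It also follows that $T(P)=\{c_0\}$ for $P<b$, $T(b)=[c_0,b]$, and $T(P)=[b,\min\{P,c_1\}]$ for $P>b$. The beliefs therefore satisfy (d).
\end{proof}

\section{Remaining proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
(i) A firm has a unit mass of first-time visitors and a mass $K$ of later ones. At most $A(x)$ of the former buy. If $x<r$, then all first-time visitors with $v>x$ buy. So do all later visitors, because their valuations and earlier offers are at least $r$.

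(ii) Let $n$ be finite, so the total mass of consumers is $n$. If $x>r$, then a buyer has $v\geq x$ and has found all rival offers to be at least $x$. If $x\geq r$, then a consumer with $v>x$ buys whenever all rival offers exceed $x$. With ties broken against $P$, she buys only then. If $n=\infty$, continued search almost surely finds an offer below $r$. So an offer above $r$ sells nothing, nor does an offer of $r$ that loses all ties.

(iii) If $x<r$, then (i) gives $D(P)-D(P')\geq A(x)-A(x')$. If $x\geq r$, put $W:=n\Pr(X\geq x')^{n-1}$. By (ii), $D(P)\geq A(x)W$ and $D(P')\leq A(x')W\leq W$. So $D(P)-D(P')\geq W[A(x)-A(x')]\geq D(P')[A(x)-A(x')]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
The function $\pi(c)-(P-c)R(P)$ is continuous, convex and nonnegative on $[c_0,c_1]$. So $T(P)$, the set of its zeros up to $P$, is a compact interval. If $P\leq c_1$ and $\pi(P)=0$, then $P\in T(P)$. Otherwise the infimum defining $R(P)$ is attained. Thus $T(P)$ is nonempty.

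Let $P_k\to P>c_0$ and $u_k\to u$, with $u_k\in T(P_k)$. For each $c<P$ we have $\limsup R(P_k)\leq\pi(c)/(P-c)$, so $\limsup R(P_k)\leq R(P)$. Hence $u\leq P$ and $\pi(u)\leq(P-u)R(P)$, which gives $u\in T(P)$.

Finally, let $P<P'$, $R(P)>0$, $c\in T(P)$ and $c'\in T(P')$. Then
\[
(P-c)R(P)\geq(P'-c)R(P'),\qquad(P'-c')R(P')\geq(P-c')R(P).
\]
The first inequality implies $R(P')<R(P)$. Their sum is $(c'-c)[R(P)-R(P')]\geq0$, so $c\leq c'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:struct}]
Demand is bounded, so $\pi$ is convex and Lipschitz. It is also nonnegative and nonincreasing, and $D\leq R$ by its definition.

Suppose $\pi(c_0)=0$, so that $D(P)=0$ for all $P>c_0$. A consumer whose first offer is below $v$ eventually buys, so $X=\vb$ almost surely and $r>\vb$. For $P$ near $c_0$, (d) gives $x(P)<\vb$. Then $D(P)>0$ by Lemma~\ref{lem:D}(i), a contradiction. From now on, discard the types that violate (b), and the lowest inactive type.

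(i) We have $D(P)\leq R(P)\leq\pi(c)/(P-c)=D(P)$, so $R(P)=D(P)>0$ and $c\in T(P)$. Lemma~\ref{lem:T} then shows that prices are nondecreasing on the active types, and that all remaining types in $(a,b)$ charge $P$. If a remaining inactive type had positive sales, then a slightly lower inactive type would profit by imitating it. So no such type charges $P$. Now $\mu(P)=m(a,b)$ follows from (c) if $a<b$, and from (d) if $a=b$.

(ii) If active types charge $P<P'$, then $D(P)>D(P')$, since otherwise the first would imitate the second. By Lemma~\ref{lem:D}(iii), $x(P)\leq x(P')$. The same argument applies when $P'$ is the price of an inactive type, which has zero demand.

(iii) Suppose $a<b$. As $P'\uparrow P$, we have $R(P')\geq R(P)>0$, so by Lemma~\ref{lem:T} the sets $T(P')$ converge to $\{a\}$ and $\mu(P')\to Q(a)$. Likewise $\mu(P')\to Q(b)$ as $P'\downarrow P$. If either limit exceeds $m(a,b)$, then Lemma~\ref{lem:D}(iii) shows that $D(P')-D(P)$ is bounded below by a positive constant for $P'$ near $P$ on that side. Since $a<P$, type $a$ then earns more than $\pi(a)=(P-a)D(P)$, a contradiction.
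\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}(i)]
Let $P_0$ be the limit of $p(c)$ as $c\downarrow c_0$ through the types covered by Lemma~\ref{lem:struct}. All trade is at prices of at least $P_0$. Since $\pi(c_0)>0$ and demand is bounded, $P_0>c_0$. The graph of $T$ is closed, so $T(P_0)=[c_0,u]$ for some $u\in[c_0,P_0]$, and $R(P_0)>0$.

As $c\downarrow c_0$, the belief $\mu(p(c))$ tends to $M(u)$. Indeed, if $u>c_0$, then these types charge $P_0$. If $u=c_0$, then $T(p(c))$ converges to $\{c_0\}$. By Lemma~\ref{lem:struct}(ii), almost all offers are thus at least $P_0-M(u)$, so (\ref{res}) gives $r\geq P_0-M(u)+s$. Lemma~\ref{lem:D}(i) and the continuity of $\pi$ give
\[
\pi(c_0)=(P_0-c_0)[A(P_0-M(u))+K].
\]

Suppose $P_0<P_*$, and take $P$ with $P_0<P<\min\{P_*,P_0+s\}$. On the types below $P_*$, we have $Q\geq M$ and $M$ is nondecreasing. By Lemma~\ref{lem:T}, $T(P)\subseteq[u,P]$, so $\mu(P)\geq M(u)\geq Q(c_0)$. The offer at $P$ is then at most $P-M(u)<r$. Type $c_0$ earns at least $(P-c_0)[A(P-M(u))+K]$ from it. By (\ref{mono}) this exceeds $\pi(c_0)$, a contradiction.

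For the last two sentences of the theorem, suppose that selection is not adverse. Then there are $b\leq c_1<P^m$ arbitrarily close to $P_*$ with $\Delta(b)>0$. Apply (i) and (ii), and recall that trade occurs by Lemma~\ref{lem:struct}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(i)]
\emph{Step 1: constants.} Since $P_*=c_0$, there is $e_1\in(c_0,e)$ with $M'(e_1)<0$. Then $M<Q(c_0)$ on $(c_0,e_1]$. Otherwise $M$ would attain its maximum over $[c_0,e_1]$ at an interior point, violating (\ref{nohump}).

For each $y\in(c_0,c_1]$, there is $f(y)\in(c_0,y)$ such that no interval $[a,b]$ with $a\leq f(y)$ and $b\geq y$ satisfies (\ref{pool}). If not, then by the continuity of $m$, some limit interval $[c_0,b]$ with $b\geq y$ would satisfy (\ref{pool}), again violating (\ref{nohump}).

Let $e_2:=f(e_1)$, and define $\eta>0$ by $3\eta=Q(c_0)-\max_{[e_2,e_1]}M$. Choose $e_3\in(c_0,e_2)$ with $Q\geq Q(c_0)-\eta$ on $[c_0,e_3]$. Put
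\[
e_4:=f(e_3),\qquad\overline{s}:=\eta H(e_4),\qquad\theta:=1-H(e_4).
\]

\emph{Step 2: a gap between offers.} Fix $s<\overline{s}$ and an equilibrium. Suppose first that $\pi(e)>0$, so all types up to $e$ are active. If $e_1$ is in the interior of a pool, let $a$ be the lowest type of that pool. Otherwise let $a=e_1$. By Lemma~\ref{lem:struct}(iii), $a\in(e_2,e_1]$. No pool straddles $a$, so the average belief about the types below $a$ is $M(a)\leq Q(c_0)-3\eta$.

Almost every type $c<e_4$ has $T(p(c))\subseteq[c_0,e_3]$, hence a belief of at least $Q(c_0)-\eta$. So a positive mass of types in $(e_4,a)$ have beliefs of at most $Q(c_0)-3\eta$. Take one of them, $c'$, to which Lemma~\ref{lem:struct} applies. Let $\overline{x}$ be the essential supremum of the offers of types below $e_4$. Prices are nondecreasing, so the offer of $c'$ is at least $\overline{x}+2\eta$. On the other hand, (\ref{res}) gives $r\leq\overline{x}+s/H(e_4)<\overline{x}+\eta$.

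\emph{Step 3: sales and payments.} The offer of $c'$ exceeds both $r$ and $\overline{x}$. So do the offers of almost all higher types, which therefore sell only to consumers who have seen every price. By Lemma~\ref{lem:D}(ii), $D(p(c'))\leq n\theta^{n-1}$. Hence
\[
\pi(e)\leq\pi(c')\leq\Pb\,n\theta^{n-1}.
\]
If instead $\pi(e)=0$, then this bound on $\pi(e)$ is trivial, and the types above $e$ sell nothing. In both cases, type $e$ can imitate any price above $e$, so $(p(c)-e)^+D(p(c))\leq\pi(e)$ for every $c$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
Take an equilibrium with trade, so $r<\vb$. Let $V>0$ be the mass of visitors of a firm. Each has a valuation and earlier offers of at least $r$. So demand equals $V$ at any offer below $r$, and never exceeds $V$. Lemmas~\ref{lem:T} and \ref{lem:struct}(i) remain valid, because their proofs use only (b)--(d) and bounded demand.

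By (\ref{res}), a positive mass of types make offers below $r$. They all sell $V$, so almost all of them charge the same price $P_0$. For these types $\pi(c)=(P_0-c)V$. The same equality holds for all lower types, because they can charge $P_0$ and $\pi$ is $V$-Lipschitz. Thus $T(P_0)=[c_0,b]$ for some $b\in(c_0,P_0]$, and $\mu(P_0)=M(b)$. Equation (\ref{res}) becomes
\[
r=P_0-M(b)+s/H(b).
\]
Every $P>P_0$ has an offer of at least $r$, since otherwise it would sell $V$ at a higher price. By Lemma~\ref{lem:T}, $\mu(P)\to Q(b)$ as $P\downarrow P_0$. So $P_0-Q(b)\geq r$, which is $\Delta(b)\geq s$. Therefore $s\leq\max\Delta$, and all trade is at prices of at least $P_0\geq b\geq P_*(s)$.

Conversely, let $n=\infty$ and $b=P_*(s)$. Use the prices and beliefs from the proof of Theorem~\ref{thm:comp}(ii). Then $r=b-M(b)+s/H(b)\leq b-Q(b)<\vb$, so a positive mass of consumers enter. Every visitor buys at price $b$, so a lower price cannot sell more. A higher price has an offer above $r$ and sells nothing. Hence $\pi(c)=(b-c)^+V$. The sets $T(P)$ are as in that proof, so the beliefs satisfy (d).
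\end{proof}

\end{document}
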